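# Stirring First Arrival Position Channels: Capacity Limits of Incompressible Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A First Arrival Position (FAP) channel encodes a message in the release point of a molecule and reads the point where it first meets an absorbing plane. Existing capacity bounds assume a uniform drift. We determine how far the capacity can be raised by any incompressible flow with the same maximal speed. Fix the geometry in ambient dimension $D$, and let the Péclet number $\mathrm{Pe}$ grow. The best steady flow gives $\frac{D-1}{2}\log \mathrm{Pe}+O(1)$ nats per molecule, as uniform drift does. For $D\ge3$, the best time-dependent flow gives $\frac D2\log \mathrm{Pe}+O(1)$. A time-periodic flow attains this with a mean delay at most seven times that of uniform drift. For $D=2$, with no limit on delay, the optimum is $\log(\mathrm{Pe}/\log\log \mathrm{Pe})+O(1)$. In both time-dependent cases, moving the receiver beyond the root-mean-square transmitter aperture costs only a bounded number of nats, however large the distance. Only the speed of the flow is constrained, not its gradients or its driving power.

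## I. Introduction

A molecule that carries a message through a fluid gradually forgets where it started. A current helps by shortening the journey. It is less clear whether a more elaborate motion can help further, because an incompressible fluid cannot concentrate a cloud of molecules and stirring usually speeds up mixing. This paper quantifies what such a motion can achieve.

### A. Background on FAP Channels

FAP densities were computed in [1], [2]. Lee, Lo, Wu and Hsieh [3] start from an advection-diffusion model with a general velocity field. They then specialize to the vertically-drifted (VDFAP) channel and bound its capacity under a second-moment constraint. Lee [4] sharpened these bounds, determining the VDFAP capacity up to $O(P^{-4})$ as the constraint $P$ grows. Zero drift is treated in [5], and pulsatile drift has been studied for timing channels [6]. We know of no earlier FAP capacity bound for general incompressible flows.

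Several of our tools come from the analysis of passive scalars. Nash's bound on transition densities [7] holds for every divergence-free drift, and we use its sharp form due to Hess-Childs, Raquépas and Rowan [8]. For steady drifts, one gains a dimension in local estimates by working on well-chosen spheres. This device was used by Kontovourkis and by Bella and Schäffner, and is developed by Albritton and Dong [9]. Carrying a diffusing particle inside a moving, expanding ball also appears in [9].

Rearranging dyadic squares by rotations is standard in mixing theory [10], [11]. Treating the digits of a position as a memory goes back at least to Moore [12].

### B. Main Results of this Work

Let $d=D-1$. Write $\lambda$ for the distance to the receiver, $P$ for the second-moment constraint, and $u$ for the maximal speed divided by the diffusion variance $\sigma^2$. Put

$$\Lambda=u\lambda,\qquad L=u\sqrt P,\qquad \ell=\min\{L,\Lambda\},\qquad G=d\log(L/\ell).$$

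We assume $\ell\ge16$ throughout. Let $C_*$ and $C_{\rm st}$ be the suprema of the capacity over all incompressible flows and over steady ones. Each $O(1)$ below is bounded in terms of $D$ alone.

- **Dimension three and higher.** For $D\ge3$,
$$C_*=G+\tfrac D2\log\ell+O(1).\tag{1}$$
- **An iterated logarithm in the plane.** For $D=2$ and $L\le\Lambda^2$,
$$C_*=\log\frac{L}{\log\log L}+O(1).\tag{2}$$
- **Time dependence is necessary.** For $D\ge2$,
$$C_{\rm st}\le G+\tfrac d2\log\ell+O(1).\tag{3}$$
If $L\ge\Lambda$, uniform drift attains (3).

For fixed $\lambda$ and $P$ and $\mathrm{Pe}=u\lambda\to\infty$, this gives the following values up to bounded terms.

| | Uniform drift | Best steady flow | Best flow |
|---|---|---|---|
| $D=2$ | $\frac12\log\mathrm{Pe}$ | $\frac12\log\mathrm{Pe}$ | $\log\mathrm{Pe}-\log\log\log\mathrm{Pe}$ |
| $D=3$ | $\log\mathrm{Pe}$ | $\log\mathrm{Pe}$ | $\frac32\log\mathrm{Pe}$ |

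When $\lambda\ge\sqrt P$, the right sides of (1) and (2) do not depend on $\lambda$. The VDFAP capacity, in contrast, tends to zero as $\lambda\to\infty$.

### C. Organization of this Paper

Section II states the model. Section III builds flows that move binary digits. Section IV derives restrictions imposed by incompressibility. Section V proves the capacity bounds, and Section VI concludes. One elliptic estimate is proved in the Appendix.

## II. System Model

### A. Physical Model

We measure length in units of $1/u$ and time in units of $1/(\sigma u)^2$. A molecule then obeys

$$\mathrm dW_t=b(W_t,t)\,\mathrm dt+\mathrm dB_t,\tag{4}$$

where $B$ is a standard Brownian motion in $\mathbb R^D$. A *flow* is a Borel field $b:\mathbb R^D\times\mathbb R\to\mathbb R^D$ with $|b|\le1$ and $\operatorname{div}b=0$ in distributions. It is *steady* if it does not depend on $t$. Equation (4) has a unique strong solution [13]. We call the first $d$ coordinates *lateral* and the last one *vertical*.

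### B. Communication Model

The transmitter (Tx) releases a molecule at $W_0=(X,\Lambda)$, where $X\in\mathbb R^d$. Let $\tau$ be the first time the molecule reaches the receiver (Rx) plane $x_D=0$. The output $Y$ is the lateral part of $W_\tau$, or an erasure if $\tau=\infty$. In proofs, we let $W$ continue after $\tau$. We assume:

- **(A1)** Channel uses are independent, with one molecule each. Every use sees the same flow, which depends on neither the message nor the molecule's path.
- **(A2)** Fluid passes through both planes, and molecules pass through the Tx plane, as in [3].
- **(A3)** The receiver measures $Y$ exactly and has no clock.

The capacity is $C(b)=\sup\{I(X;Y):\mathbb E|X|^2\le L^2\}$, in nats per use. The letter $K$ denotes positive constants that depend only on $D$ and may change from line to line.

### C. The Uniform-Drift Baseline

The VDFAP channel is $b=-e_D$. Its mean delay is $\Lambda$, and its additive noise has covariance $\Lambda\mathbb I_d$. Its capacity satisfies

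$$\frac d2\log\frac{L^2}{d\Lambda}\le C_{\rm VD}\le\frac d2\log\Big(1+\frac{L^2}{d\Lambda}\Big)+\frac d{4\Lambda}.\tag{5}$$

The left side follows from a Gaussian input and the maximum-entropy bound on the noise. The right side combines [3, Thm. 2] with the noise entropy bound in [4, Lemma 3 and App. A].

## III. Moving Binary Digits with an Incompressible Flow

The idea of the construction is as follows. A binary digit of the position with weight $2^k$ survives diffusion for a time of order $4^k$, but a flow can move it in a time of order $2^k$. The vertical digits carry no message at release. We can therefore shift fragile message digits into heavier places and return them just before absorption.

### A. Swaps

For $k\ge0$ and $1\le i\le D$, *slot* $r=Dk+i-1$ of a point $z$ holds the digit $\lfloor2^{-k}z_i\rfloor\bmod2$. Its *level* is $k$. The vertical slot is thus the last slot of each level.

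A *$k$-cube* is a dyadic cube of side $2^k$, and $\Gamma_k$ is the union of the boundaries of all $k$-cubes. A *$k$-slab* is a set $\mathbb R^d\times[a2^k,(a+1)2^k)$ with $a\in\mathbb Z$.

**Lemma 1 (Swap).** There is $\kappa=\kappa(D)\ge1$ such that, for each slot $r$ of level $k$, some divergence-free field $w$ on the time interval $[0,\kappa2^k]$ has these properties:

1. $|w|\le1/2$, and $w$ has period $2^{k+2}$ in each coordinate.
2. $w$ remains divergence-free when set to zero outside a $(k+2)$-slab.
3. Its final flow map translates each open $k$-cube, exchanges the digits in slots $r$ and $r+1$, and preserves all other digits.

*Proof.* By scaling, take $k=0$. The exchange permutes the unit cubes inside each dyadic cube of side 4. It is therefore a product of boundedly many transpositions of cubes that share a face.

In the plane, consider the Lipschitz stream function $\frac12\min\{1,\max(x^2,y^2)\}$. Its velocity field is divergence-free, has bounded variation, and vanishes outside $[-1,1]^2$. Let $c$ parametrize the boundary of this square by arclength. Inside the square, the flow is $\rho\,c(s)\mapsto\rho\,c(s+t)$. These maps are uniformly bi-Lipschitz, and at $t=4$ the map is the half-turn $z\mapsto-z$.

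An affine change of variables gives a half-turn of any rectangle. Multiplying by an indicator of the other coordinates gives a half-turn of a box.

To transpose two adjacent cubes by translation, half-turn their union and then half-turn each cube in the same coordinate plane. Do this periodically in space, and slow it down until $|w|\le1/2$. ∎

### B. Robustness to Diffusion

An *operation* is either a swap of level $k$, with duration $T=\kappa2^k$, or a *rest* ($w=0$) of any duration $T$. Let $\Phi_t$ be its flow map. Fix a level $g$, with $g\le k$ for a swap, and put

$$\theta(z,t)=\operatorname{dist}(\Phi_t^{-1}z,\Gamma_g).$$

A solution of $\mathrm dZ=w\,\mathrm dt+\mathrm dB$ has a *$g$-fault* if $\theta(Z_t,t)=0$ for some $t\in[0,T]$. Without a fault, continuity keeps $Z_t$ in $\Phi_t(Q)$, where $Q$ is its initial $g$-cube. In that case $Z_T$ and $\Phi_T(Z_0)$ agree in all digits of level at least $g$.

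**Lemma 2 (Fault Probability).** If $Z_0$ is uniform modulo a common dyadic period of $w$ and $\Gamma_g$, then

$$\Pr(g\text{-fault})\le KT^{1/4}2^{-g/2}.$$

*Proof.* At the start of each half-turn, $\theta$ equals $\operatorname{dist}(\cdot,\Gamma_g)$. It vanishes on the boundary of the turning box throughout the half-turn. Hence $\theta$ is $K$-Lipschitz, and $\partial_t\theta+w\cdot\nabla\theta=0$ almost everywhere.

Let $\theta_\epsilon=\theta*\chi_\epsilon$ be a spatial mollification at scale $\epsilon=\sqrt T$. Then $|\theta_\epsilon-\theta|\le K\epsilon$, $|\nabla\theta_\epsilon|\le K$ and $|\Delta\theta_\epsilon|\le K/\epsilon$. Also,

$$|\partial_t\theta_\epsilon+w\cdot\nabla\theta_\epsilon|(z)\le K\int|w(z)-w(y)|\,\chi_\epsilon(z-y)\,\mathrm dy.$$

The right side vanishes for a rest. For a swap, $w$ has total variation at most $K2^{-k}$ per unit volume, so the right side has spatial mean at most $K\epsilon/T$.

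By incompressibility, $Z_t$ remains uniform. Itô's formula and Doob's inequality give

$$\mathbb E\sup_{t\le T}|\theta(Z_t,t)-\theta(Z_0,0)|\le K(\epsilon+T/\epsilon+\sqrt T)\le K\sqrt T.$$

Since $\Pr(\theta(Z_0,0)\le\delta)\le K\delta2^{-g}$, a fault has probability at most $K\delta2^{-g}+K\sqrt T/\delta$. Optimize over $\delta$. ∎

## IV. Properties of Diffusion in Incompressible Flows

### A. Information in the Current Position

We use the following theorem [8, Thm. 1.7, with a point mass as initial datum]. For every bounded measurable divergence-free drift and every Borel set $A$,

$$\Pr(W_{s+t}\in A\mid W_s=z)\le\Pr(B_t\in A^*),\tag{6}$$

where $A^*$ is the centered ball of volume $|A|$. In particular, transition densities are at most $(2\pi t)^{-D/2}$.

In this subsection and the next, $X$ is supported in a cube of side $\ell$ with center $c$. Let $p_t(x,\cdot)$ be the density of $W_t$ given $X=x$, and let $q_t$ be its unconditional density. Define

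$$i_t=\log\frac{p_t(X,W_t)}{q_t(W_t)},\qquad I(t)=\mathbb E\,i_t=I(X;W_t).$$

By data processing, $I(t)$ is nonincreasing.

**Lemma 3 (Volume Bound).** For $1\le t\le\ell$,

$$\mathbb E\big(i_t-\log(\ell^dt^{1-D/2})\big)_+\le K.$$

*Proof.* Put $V(y)=\sum_{i\le d}|y_i-c_i|/\ell+|y_D-\Lambda|/t$. Then $f=e^{-V}/(2^D\ell^dt)$ is a probability density. The speed bound gives $\mathbb EV(W_t)\le K$. Since $p_t\le t^{-D/2}$,

$$i_t-\log(\ell^dt^{1-D/2})\le D\log2+V(W_t)+\log\frac{f(W_t)}{q_t(W_t)}.$$

The positive part of the last term has mean at most $\mathbb E[f(W_t)/q_t(W_t)]\le1$. ∎

### B. Accumulated Leakage in the Plane

For $D=2$, Lemma 3 gives the same bound at every time scale. An input that nearly meets this bound must leak a little information at each scale, and the leaks add up.

**Lemma 4 (Planar Leakage).** If $D=2$, then $I(\ell/2)\le\log(\ell/\log\log\ell)+K$.

*Proof.* Put $\beta_0=\log(\ell/\log\log\ell)$ and $\eta=(\log\ell)^{-1/2}$. By Lemma 3 we may assume that $\ell$ is large. We may also assume $I(\ell/2)>\beta_0$.

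Then $I$ decreases by at most $\log\log\log\ell+K$ on $[\sqrt\ell,\ell/2]$. This interval contains at least $(\log\ell)/K$ consecutive doublings. So some $s\in[\sqrt\ell,\ell/4]$ satisfies $I(s)-I(2s)\le\eta$.

Let $U=i_s-i_{2s}$, and let $\mathcal P$ be the transition kernel from time $s$ to time $2s$. The Markov property gives

$$\mathbb Ee^{-U}\le\iint q_s(y)\,\mathcal P(y,\mathrm dy')\,\mathrm dy\int\frac{p_{2s}(x,y')}{q_{2s}(y')}\Pr(X\in\mathrm dx)=1.$$

Hence the nonnegative variable $U+e^{-U}-1$ has mean at most $\eta$, and

$$\Pr(U\ge1)\le e\eta.\tag{7}$$

Let $\Omega$ be the $3s$-neighborhood of the release segment. Then $|\Omega|\le K\ell s$ and $\Pr(W_{2s}\notin\Omega)\le e^{-s/4}\le\eta$. Fix $\beta$ with $\alpha:=\Pr(i_s\ge\beta)>0$, and define

$$A_x=\{y\in\Omega:p_{2s}(x,y)>e^{\beta-1}q_{2s}(y)\}.$$

Markov's inequality for each fixed $y$ gives $\mathbb E|A_X|\le e^{1-\beta}|\Omega|$. Consequently, with probability at least $\alpha/2$, both $i_s\ge\beta$ and $|A_X|\le2e^{1-\beta}|\Omega|/\alpha$ hold. This event is determined by $(X,W_s)$.

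By (6), the conditional probability of $W_{2s}\notin A_X$ given $(X,W_s)$ is at least $\exp(-|A_X|/(2\pi s))$. If $i_s\ge\beta$ and $W_{2s}\notin A_X$, then either $U\ge1$ or $W_{2s}\notin\Omega$. Using (7), we obtain

$$\frac\alpha2\exp\Big(-\frac{K\ell e^{-\beta}}{\alpha}\Big)\le4\eta.$$

If $\alpha>8\sqrt\eta$, the exponential is at most $\sqrt\eta$, which forces $\alpha\le Ke^{\beta_0-\beta}$. Thus, for every $\beta$,

$$\Pr(i_s\ge\beta)\le8\sqrt\eta+Ke^{\beta_0-\beta}.$$

Integrate this from $\beta_0$ to $\log\ell$, and use Lemma 3 above $\log\ell$:

$$I(\ell/2)\le I(s)\le\beta_0+8\sqrt\eta\,\log\log\log\ell+K\le\beta_0+K.\qquad∎$$

### C. A Mean-Value Inequality for Steady Flows

Write $\mathcal B_r$ for the centered ball of radius $r$ in $\mathbb R^D$.

**Lemma 5 (Mean-Value Inequality).** Let $\operatorname{div}v=0$ and $|v|\le N$ in $\mathcal B_1$, where $N\ge1$. Every nonnegative weak solution of $\Delta f+v\cdot\nabla f=0$ satisfies

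$$f(0)\le KN^{d/2}\int_{\mathcal B_1}f.$$

We need the exact exponent, with no logarithmic loss when $d=2$. The Appendix gives a proof by the slicing method of [9].

## V. Bounds on the Capacity of Stirred FAP Channels

### A. Lower Bounds on Capacity

**Theorem 1 (Lower Bound by a Periodic Flow).** There is a time-periodic flow, equal to a uniform vertical drift outside the gap between the planes, and an admissible input with $\mathbb E\tau\le7\Lambda$ and

$$I(X;Y)\ge\begin{cases}G+\frac D2\log\ell-K,&D\ge3,\\[2pt] \log L-8\log\log\ell-K,&D=2.\end{cases}$$

*Proof.* For bounded $\ell$, uniform drift suffices: use (5) if $L\ge\Lambda$, and note that $G=0$ otherwise. So assume that $\ell$ is large.

*Step 1: parameters.* Let $A=2D^2\kappa$. Let $n$ and $\mu$ be the largest integers with $(A+2)2^n\le\Lambda$ and $d\,4^\mu\le L^2$. Put $\nu=\min\{n,\mu\}$, so that $\ell/K\le2^\nu\le\ell$. Set

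$$m=\Big\lceil\frac{(d-1)\nu}{2d}\Big\rceil\quad(D\ge3),\qquad m=\lceil8\log_2\nu\rceil\quad(D=2).$$

The *protected digits* are the lateral digits of levels $m,\dots,\nu-1$. Number them $p=0,\dots,d(\nu-m)-1$ in slot order.

*Step 2: the sequence of swaps.* A block of consecutive slots can be shifted up by one slot by swapping each of its digits with the next slot, working from the top down.

For $j=m,\dots,n-1$, *stage $j$* shifts the protected digits of original level at most $j$ until their top digit is in slot $Dj+d$. By induction, these digits form a single block. The stage takes one shift if $j<\nu$ and $D$ shifts otherwise. At its start, the bottom of the block is in slot

$$r_j=\begin{cases}dm+j,&j\le\nu,\\ dm+\nu+D(j-\nu),&j\ge\nu.\end{cases}$$

Stage $j$ uses at most $D^2$ swaps of each level in $[\lfloor r_j/D\rfloor,j]$ and no others. It therefore lasts at most $A2^j$. Throughout the stage, digit $p$ is scheduled to lie in a slot numbered at least $r_j+p$. The *inverse stage* performs the same swaps in reverse order.

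For $D\ge3$ we have $r_j/D-j/2\ge|j-\nu|/6$. For $D=2$ we have $r_j/2-j/2=m/2+(j-\nu)_+/2$. In both cases,

$$\sum_j2^{j/4-r_j/(2D)}\le K,\qquad \sum_j2^{-r_j/(4D)}\le K2^{-m/4},\qquad \nu\,2^{-m/8}\le K.\tag{8}$$

*Step 3: placing the stages in the fluid.* Take $b=-\frac12e_D+w$. Work in the moving coordinate $z_D=x_D-\Lambda+t/2$, in which the drift is $w$. The Tx plane is now at height $t/2$, and the Rx plane is at height $t/2-\Lambda$.

In each $(j+2)$-slab $\mathbb R^d\times[z^-,z^+)$,

- begin stage $j$ at time $2z^++A2^j$;
- begin inverse stage $j$ at time $2(z^-+\Lambda)-2A2^j$.

Set $w=0$ elsewhere. Call the $(j+3)$-slab containing a $(j+2)$-slab its *parent*. Stage $j$ ends before the parent begins stage $j+1$. The parent's inverse stage ends before inverse stage $j$ begins. Stage $n-1$ ends before its inverse begins, because $\Lambda\ge(A+2)2^n$.

At any time, the active slabs are thus disjoint and lie between the planes. Hence $b$ is a flow. With $R=2^{n+1}$, it has lateral period $R$ and, in the original coordinates, time period $2R$.

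*Step 4: a random shift.* Let $X$ be uniform on $[0,2^\mu)^d$, which is admissible. Independently choose $\omega=(\xi,t_0)$ uniformly in $[0,R)^d\times[0,2R)$. Release the molecule at lateral position $X+\xi$ at time $t_0$. For fixed $\omega$, this is the channel of Section II for a translate of $b$. We measure $\tau$ from $t_0$ and write the arrival position as $Y+\xi$.

Modulo the lateral period, the release point in the moving frame is uniform on $[0,R)^D$. Ignoring absorption, the density $\rho$ of the released molecule solves

$$\partial_t\rho+\operatorname{div}(w\rho)-\tfrac12\Delta\rho=\tfrac12R^{-D}\,\delta(z_D-t/2)\,\mathbf 1_{[0,2R)}(t).$$

Since $w=0$ above the Tx plane, the function $\bar\rho=R^{-D}\min\{1,e^{t/2-z_D}\}$ solves the same equation with the source switched on at all times. Comparison and periodicity give

$$\sum_{a\in\mathbb Z}\rho(z+aRe_D,\,t+2aR)\le\bar\rho(z,t)\le R^{-D}.\tag{9}$$

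Integrate the first inequality over one time period and over the region above the Rx plane. This bounds the expected time spent in that region, so

$$\mathbb E\tau\le2(\Lambda+1).\tag{10}$$

*Step 5: the error probability of one digit.* Consider the slabs inside $\{0\le z_D<R\}$. An *episode of type $j$* is one of the following operations in a $(j+2)$-slab:

- a swap of stage $j$ or of its inverse;
- the rest from the end of stage $j$ to the start of the parent's stage;
- the rest from the end of the parent's inverse stage to the start of inverse stage $j$.

For $j=n-1$, replace the two rests by the single rest between the stage and its inverse. For $j=m$, add an initial rest from release to stage $m$, and a final rest that lasts until the Rx plane has crossed the slab. Every rest of type $j$ lasts at most $K2^j$.

Fix $p$. In an episode of type $j$, monitor faults at level

$$g=\min\{k,\lfloor(r_j+p)/D\rfloor\},$$

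where $k$ is the level of the swap, or $k=j$ for a rest. Without a fault, the molecule stays in the current slab, so it starts its next episode inside that episode's slab. Digit $p$ then follows its schedule. If no fault ever occurs, absorption takes place during the final rest, with digit $p$ back in its original slot.

The molecule cannot leave its slab before a fault, so Lemma 2 applies whatever the neighboring slabs do. By (9), the probability of starting a given episode in its slab and then having a fault is at most $2^{j+2}/R$ times the bound of Lemma 2. There are $R/2^{j+2}$ slabs of this thickness. For the initial rest, Lemma 2 applies directly to the uniform release point.

Let $e_p$ be the probability that digit $p$ differs between $X+\xi$ and $Y+\xi$. A union bound and (8) give

$$e_p\le K\sum_{j=m}^{n-1}\ \sum_{k=\lfloor r_j/D\rfloor}^{j}\Big(2^{-k/4}+2^{k/4-(r_j+p)/(2D)}\Big)\le K\big(2^{-m/4}+2^{-p/(2D)}\big).\tag{11}$$

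*Step 6: the information rate.* Let $M$ consist of all lateral digits of $X+\xi$ of levels $m,\dots,\mu-1$. For every fixed $\omega$, it is uniform on $2^{d(\mu-m)}$ values.

The binary entropy of $e_p$ is at most $2\sqrt{e_p}$. By (8) and (11), the protected digits therefore have total entropy at most $K$ given $(Y,\omega)$.

The other digits of $M$ exist only if $\nu=n$, and they are determined by $\lfloor2^{-n}(X+\xi)\rfloor$. By (10),

$$\mathbb E|Y-X|\le\mathbb E\tau+\sqrt{d\,\mathbb E\tau}\le K2^n.$$

So the integer vector $\lfloor2^{-n}(X+\xi)\rfloor-\lfloor2^{-n}(Y+\xi)\rfloor$ has bounded mean norm, and hence bounded entropy. Altogether, $H(M\mid Y,\omega)\le K$.

By Markov's inequality, some fixed $\omega$ makes both this conditional entropy and the mean delay at most three times their averages. For that translate of $b$, we have $\mathbb E\tau\le6(\Lambda+1)\le7\Lambda$ and

$$I(X;Y)\ge d(\mu-m)\log2-K\ge d\log L-dm\log2-K.$$

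Substituting $m$ completes the proof. ∎

In the plane, a different construction removes most of the remaining loss. It uses fluid above the Tx plane and a longer delay.

**Theorem 2 (Lower Bound for $D=2$).** If $D=2$ and $L\le\Lambda^2$, then

$$C_*\ge\log(L/\log\log L)-K.$$

*Proof.* We may assume that $L$ is large. Let $a=K_1\log\log L$ and $M=\lfloor L/a\rfloor$, where the constant $K_1$ is chosen below. Use the equiprobable inputs $ai$, $0\le i<M$.

*Step 1: separated paths.* Let $\varphi$ be the golden ratio and $\beta_i=1+\{i\varphi\}$. For an integer $q\ge1$, the distance from $q\varphi$ to $\mathbb Z$ is at least $1/(3q)$. Hence $|\beta_i-\beta_j|\ge1/(3|i-j|)$.

Fix a small absolute constant $\epsilon\le1/3$, and put $T=\max\{aM^2,\Lambda/\epsilon\}$. Define a path $\gamma_i$ with lateral coordinate $i(a+\epsilon t/M)$ and with height

$$\Lambda+\epsilon\beta_it\quad(0\le t\le T),\qquad(\Lambda+\epsilon\beta_iT)(2-t/T)\quad(T\le t\le3T).$$

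Its speed is at most $4\epsilon$, and its descent speed is at least $\epsilon$.

Put $s(t)=\max\{a,\sqrt{at},t/M\}$. Distinct paths are always at least $\epsilon s(t)$ apart. Indeed, their lateral distance is at least $a+\epsilon t/M$, which suffices for $t\ge T$. For $t\le T$ and $q=|i-j|$, their distance is also at least

$$\max\{aq,\epsilon t/(3q)\}\ge\sqrt{\epsilon at/3}\ge\epsilon\sqrt{at}.$$

*Step 2: the flow.* Let $\zeta$ be smooth, equal to 1 on $\mathcal B_{1/4}$, and supported in $\mathcal B_{1/2}$. Let $\psi_i(\cdot,t)$ be the affine function that vanishes at $\gamma_i(t)$ and satisfies $\nabla^\perp\psi_i=\gamma_i'(t)$. For $0\le t\le3T$, define

$$b=\sum_i\nabla^\perp\Big[\zeta\Big(\frac{z-\gamma_i(t)}{\epsilon s(t)}\Big)\psi_i(z,t)\Big].$$

Set $b=-e_2$ at other times. The supports are disjoint, so $|b|\le K\epsilon\le1$ for small $\epsilon$.

*Step 3: decoding.* Let $\delta=\epsilon/8$, and let $E$ be the event that $|B_t|\le\delta s(t)$ for all $t$. Apply the Gaussian maximal inequality on $[0,a]$ and on each interval $[2^ka,2^{k+1}a]$. For large enough $K_1$,

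$$\Pr(E^c)\le K\sum_{k\ge0}\exp\Big(-\frac{\delta^2a}8\max\{1,2^k/M^2\}\Big)\le K(\log L)e^{-\delta^2a/8}\le\frac1{\log L}.$$

On $E$, message $i$ follows $W_t=\gamma_i(t)+B_t$ until time $3T$. It is not absorbed before $T$, because $\Lambda\ge\sqrt L\ge a$ and $s(t)\le a+t$. During the descent, $|B_t|\le3\delta T/M$. The molecule is therefore absorbed at a time with $\epsilon|\tau-2T|\le3\delta T/M$, and

$$|Y-i(a+2\epsilon T/M)|\le6\delta T/M<\epsilon T/M.$$

Thus $Y$ determines $i$ on $E$. Fano's inequality gives $I(X;Y)\ge\log M-K$. ∎

*Remark.* Smooth flows achieve the same information rates. Mollification preserves incompressibility and the speed bound. By Girsanov's theorem, the path laws converge in total variation on bounded time intervals. Since $\tau<\infty$ almost surely in both constructions, the laws of $(X,Y)$ also converge, and mutual information is lower semicontinuous.

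### B. Upper Bounds on Capacity

We first localize the input. The index $V=\lfloor X/\ell\rfloor\in\mathbb Z^d$ satisfies $\mathbb E|V|^2\le KL^2/\ell^2$. The maximum-entropy bound gives $H(V)\le G+K$, so

$$I(X;Y)\le G+K+I(X;Y\mid V).\tag{12}$$

It therefore suffices to bound the information for inputs supported in a cube of side $\ell$.

**Theorem 3 (Upper Bound for All Flows).** For $D\ge2$,

$$C_*\le G+\tfrac D2\log\ell+K.$$

For $D=2$, moreover, $C_*\le\log(L/\log\log\ell)+K$.

*Proof.* Let $X$ be supported in a cube of side $\ell$. By (12) and Lemmas 3 and 4, it is enough to show that

$$I(X;Y)\le I(X;W_{\ell/2})+K.\tag{13}$$

Put $\hat X=\lfloor X\rfloor$. For a set $A$ of outputs, let $f(z,t)$ be the probability of $Y\in A$ for a molecule started at $z$ at time $t$. Above the Rx plane, $f$ solves $\partial_tf+\frac12\Delta f+b\cdot\nabla f=0$.

We use the parabolic Harnack inequality [14] in the following form. If $|b|\le1$, every nonnegative solution on $(z_0+(-2,2)^D)\times(-2,1)$ satisfies $f(z,0)\le Kf(z_0,-1)$ for $z\in z_0+[-1,1]^D$.

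Take $z_0=(\hat X,\Lambda)$. All inputs with the same $\hat X$ then have output laws bounded by $K$ times one probability measure. Hence $I(X;Y\mid\hat X)\le K$.

The event $F=\{\tau\le\ell/2\}$ has probability at most $e^{-\ell/4}$, by the speed bound. On $F^c$, the output is conditionally independent of $X$ given $W_{\ell/2}$. Since $\hat X$ takes at most $(\ell+2)^d$ values,

$$I(\hat X;Y)\le I(X;W_{\ell/2})+\log2+e^{-\ell/4}\,d\log(\ell+2).$$

Adding the two estimates proves (13). ∎

The same proof applies to the output $(Y,\tau)$. Theorem 3 thus also holds for a receiver with a clock.

**Theorem 4 (Upper Bound for Steady Flows).** For $D\ge2$,

$$C_{\rm st}\le G+\tfrac d2\log\ell+K.$$

*Proof.* Again let $X$ be supported in a cube of side $\ell$. Let $\Omega$ be the open $\ell$-neighborhood in $\mathbb R^D$ of the release cube. It lies above the Rx plane, and $|\Omega|\le K\ell^D$. Let $Q$ be the output law of a molecule started uniformly in $\Omega$.

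The function $f(z)=\Pr(Y\in A\mid W_0=z)$ solves $\Delta f+2b\cdot\nabla f=0$. Rescale the ball of radius $\ell$ about $(x,\Lambda)$ and apply Lemma 5 with $N=2\ell$:

$$\Pr(Y\in A\mid X=x)\le K\ell^{d/2-D}\int_\Omega f\le K\ell^{d/2}Q(A).$$

Thus $I(X;Y)\le\frac d2\log\ell+K$, and (12) completes the proof. ∎

**Corollary 1 (Capacity up to a Constant).** Statements (1)–(3) hold. If $L\ge\Lambda$, then $0\le C_{\rm st}-C_{\rm VD}\le K$.

*Proof.* Theorems 1 and 3 give (1). If $L\le\Lambda^2$, then $\sqrt L\le\ell\le L$, so Theorems 2 and 3 give (2). Theorem 4 is (3), and comparing it with (5) gives the last claim. ∎

## VI. Conclusion and Future Work

### A. Summary and Conclusion

For a fixed geometry and large Péclet number, no steady incompressible flow improves on the VDFAP channel of [3] by more than a bounded number of nats. Time-dependent flows can also store the message along the direction of travel. This adds $\frac12\log\mathrm{Pe}+O(1)$ nats when $D\ge3$, and $\frac12\log\mathrm{Pe}-\log\log\log\mathrm{Pe}+O(1)$ nats when $D=2$. No flow with the same speed bound adds more.

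### B. Limitations and Future Work

Our constants are not optimized, so we claim no gain at moderate Péclet numbers. The flows require distributed forcing, and a bound on viscous dissipation would define a different problem. In the plane, two cases remain open: the optimum for all $L>\Lambda^2$, and the optimum under the constraint $\mathbb E\tau\le7\Lambda$. Theorems 1 and 3 determine both to within $O(\log\log\ell)$.

## Appendix: Proof of Lemma 5

Weak solutions are $C^1$, because $v$ is bounded. We first show that

$$\sup_{\mathcal B_{1/2}}f^2\le KN^{d/2}\int_{\mathcal B_1}f^2.\tag{14}$$

By homogeneity, it suffices to assume $N^{d/2}\int f^2\le\epsilon$ for a small $\epsilon=\epsilon(D)$ and to prove $f\le2$ on $\mathcal B_{1/2}$. Put

$$f_k=(f-2+2^{-k})_+,\qquad\rho_k=\tfrac12+2^{-k-2},\qquad E_k=\int_{\mathcal B_{\rho_k}}|\nabla f_k|^2.$$

Test the equation with $f_k$ times a radial cutoff, and use $\operatorname{div}v=0$. This gives $E_0\le KN\int f^2$. With $S_r=\partial\mathcal B_r$, it also gives, for almost every $r$,

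$$\int_{\mathcal B_r}|\nabla f_k|^2\le\int_{S_r}\Big(f_k|\nabla f_k|+\frac N2f_k^2\Big).\tag{15}$$

The set $\{f>1\}$ has volume at most $\epsilon N^{-d/2}$. Poincaré's inequality therefore gives $\int_{\mathcal B_{\rho_k}}f_k^2\le KE_k$. By averaging, choose $r\in(\rho_{k+1},\rho_k)$ for which (15) holds at every index and

$$\int_{S_r}(|\nabla f_k|^2+f_k^2)\le K2^kE_k,\qquad|S_r\cap\{f>1\}|\le K2^kN^{-d/2}.$$

Nash's inequality on the $d$-dimensional sphere and the Cauchy–Schwarz inequality give, for every $d\ge1$,

$$\int_{S_r}\phi^2\le K\,|\{\phi\ne0\}|^{2/d}\int_{S_r}(|\nabla\phi|^2+\phi^2).\tag{16}$$

Apply (16) to $f_k$. The area $a=|S_r\cap\{f_{k+1}>0\}|$ then satisfies

$$a\le4^{k+1}\int_{S_r}f_k^2\le K^{k+1}E_k/N.$$

Next apply (15) and (16) to $f_{k+1}$:

$$E_{k+1}\le K^{k+1}\big(a^{1/d}+Na^{2/d}\big)E_k.$$

In terms of $y_k=N^{d/2-1}E_k$, these inequalities become

$$y_0\le K\epsilon,\qquad y_{k+1}\le K^{k+1}\big(y_k^{1/d}+y_k^{2/d}\big)y_k.$$

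For small $\epsilon$, this superlinear recursion forces $y_k\to0$. So $(f-2)_+$ is constant on $\mathcal B_{1/2}$. It vanishes on part of that ball, hence on all of it. This proves (14).

Finally, write $\mathcal M(r)=\max_{|z|\le r}f(z)$. Rescaling a ball of radius $\delta\le1$ does not increase the drift bound. For $r+\delta\le1/2$, (14) therefore yields

$$\mathcal M(r)^2\le KN^{d/2}\delta^{-D}\,\mathcal M(r+\delta)\int_{\mathcal B_1}f.$$

Iterate from $r=0$ with $\delta=2^{-k-2}$, $k\ge0$. Since $\mathcal M(1/2)<\infty$, this gives $f(0)\le KN^{d/2}\int_{\mathcal B_1}f$. ∎
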